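\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Cg}{\mathcal{C}^{+}}
\newcommand{\Cb}{\mathcal{C}^{-}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\AG}{\mathsf{AuditGreedy}}

\begin{document}

\begin{frontmatter}

\title{A Square-Root Law for Query-Efficient Byzantine Federated Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In federated submodular maximization, clients pick $r$ elements to maximize the average of their monotone submodular functions. Suppose that at most a fraction $\beta<1/2$ of the clients is Byzantine, and that each good client values every feasible set within a known $\Delta\le\OPT$ of the good clients' average. Without Byzantine clients, the greedy algorithm obtains $(1-1/\ee)\OPT$. With them, exhaustive search obtains $\OPT-O(\beta\Delta)$. We show that an efficient protocol must pay more than the sum of these two losses. With polynomially many value queries, the best worst-case guarantee is
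\[
(1-1/\ee)\,\OPT-\Theta\big(\min\{\Delta,\ \beta\sqrt{\Delta\cdot\OPT}\}\big),
\]
where the constant in the lower bound depends on the degree of the polynomial. If marginal gains are also known to lie within $\zeta$ of their average, as assumed for DeFSM by Tran, Truong, and Le, the minimum acquires a third term $\beta r\zeta$, and the bound remains tight. The upper bound comes from a deterministic protocol, run by a trusted coordinator, in which clients audit one another for violations of submodularity. The lower bound uses a large constant $r$. It holds for randomized protocols with unrestricted communication, even if the Byzantine clients merely hold different submodular functions.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Organizations that cannot pool their data may still need to agree on a few representative images, features, or sensor locations. Federated Submodular Maximization (FSM) models this task. Each of $N$ clients has a private monotone submodular function on $d$ elements, and the goal is a set of $r$ elements with a high average value \cite{rafiey}. Some clients may be \emph{bad}, that is, Byzantine. The objective is then the average over the \emph{good} clients, whose identities are unknown.

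Tran, Truong, and Le \cite{defsm} gave an approximation guarantee for this setting. Their system $\mathsf{DeFSM}$ runs continuous greedy with a depth-based aggregation rule. Up to a discretization error, it obtains
\begin{equation}\label{eq:defsm}
\big(1-\ee^{-(1-\bar\sigma)}\big)\,\OPT-2r\zeta .
\end{equation}
Here $\bar\sigma$ bounds the average share of an aggregate that cannot be attributed to good clients, and $\zeta$ bounds how far a good client's marginal gains are from the average. The first term falls short of the classic ratio $1-1/\ee$. The second grows with $r$, even if the clients disagree about a single element.

\textbf{Problem. } We ask how far \eqref{eq:defsm} can be improved by any efficient protocol. Let $\beta$ bound the fraction of bad clients, and let $\Delta$ bound how far a good client's value for a feasible set is from the good average. One can always take $\Delta\le r\zeta$, and $\Delta=\zeta$ when the disagreement concerns one additive element. Call the amount by which a protocol falls short of $(1-1/\ee)\OPT$ its \emph{loss}. A robust mean evaluates any given set to within $O(\beta\Delta)$. It is therefore natural to expect a loss of $O(\beta\Delta)$.

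\textbf{Challenges. } The robust mean is not submodular, and the usual greedy analysis pays its error in each of the $r$ steps. The plain mean avoids this, but a bad client can then understate the gains of the best elements. This lie would be evident on an optimal set, which an efficient protocol may never see. A lower bound faces the opposite difficulty. Every good function must be exactly submodular, and so a protocol that guesses the good clients has no loss. The instance must prevent the protocol from testing such a guess piece by piece.

\textbf{Contributions. } For a cardinality constraint, $\beta<1/2$, and $\Delta\le\min\{\OPT,r\zeta\}$, we show that the optimal worst-case loss with polynomially many value queries has order
\[
\min\big\{\Delta,\ \ \beta\sqrt{\Delta\cdot\OPT},\ \ \beta r\zeta\big\},
\]
up to a factor that depends only on the degree of the polynomial.
\begin{itemize}
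\item \underline{Lower bound}: Every randomized protocol with $O((dN)^K)$ value queries loses $\Omega(1/K)$ times this quantity on some instance (Theorem~\ref{thm:lower}). The budget $r$ is a large constant, and the query bound may depend on it arbitrarily. Communication and computation are unrestricted. For example, when $\Delta=\beta^2\,\OPT$ and $\zeta$ is unrestricted, exhaustive search comes within $O(\beta^3)\OPT$ of the optimum. Such a protocol stays $\Omega(\beta^2/K)\OPT$ below even $(1-1/\ee)\OPT$.
\item \underline{Matching protocol}: $\AG$ attains the bound up to an absolute constant with $O(N^4r^3d)$ queries (Theorem~\ref{thm:upper}). It needs $\Delta$, and $\zeta$ for the third term, but not $\beta$. Under the heterogeneity assumption of \cite{defsm}, it obtains at least $(1-1/\ee)\OPT-9\beta r\zeta$. It uses a trusted coordinator and far more communication than $\mathsf{DeFSM}$. Its role is to show that the lower bound has the right order.
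\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the model. We describe the protocol in Section~\ref{sec:solution}, analyze it in Section~\ref{sec:analysis}, and prove the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\textbf{Conventional submodular maximization. } For a monotone submodular function that vanishes on $\emptyset$, $r$ greedy steps obtain a $1-1/\ee$ fraction of the best value of an $r$-set \cite{nwf}. No better constant is possible with polynomially many value queries \cite{nw}. That lower bound hides an optimal set among elements that look identical. Mirrokni, Schapira, and Vondr\'ak \cite{msv} and Vondr\'ak \cite{vondrak} build such instances from smooth functions of element counts, glued together with a small concave correction. Our Lemma~\ref{lem:plant} follows their method. What we add is a second hidden object, the set of bad clients, and functions that keep it hidden. Our audit runs the distorted greedy algorithm of Harshaw et al.\ \cite{hfwk}, which builds on Feldman \cite{feldman}. The potential argument in Lemma~\ref{lem:audit} is theirs.

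\textbf{Federated submodular maximization. } Rafiey \cite{rafiey} analyzed federated continuous greedy without bad clients and obtained $(1-1/\ee)\OPT-r\zeta$, up to discretization. $\mathsf{RobustFSM}$ \cite{robustfsm} introduced client attacks and evaluated a heuristic defense. $\mathsf{DeFSM}$ \cite{defsm} is the closest work to ours, and \eqref{eq:defsm} is the only published guarantee for Byzantine FSM that we know. It comes without a lower bound.

\textbf{Erroneous oracles. } One could treat a robust mean as a single oracle with adversarial error. Hassidim and Singer \cite{hs} and Horel and Singer \cite{horel} show that an arbitrarily small constant relative error then rules out every constant ratio. Greedy tolerates a relative error of order $1/r$ \cite{horel}; see \cite{aggarwal} for recent work on additive errors and matroids. In our setting, greedy on such an oracle has a loss bound of $O(r\beta\Delta)$. We remove the factor $r$ by using the individual oracles, most of which are exactly submodular. For the same reason, the hard instances of \cite{hs,horel} do not apply here.

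\textbf{Byzantine learning. } Lower bounds for heterogeneous federated learning \cite{khj,allouah} use two scenarios in which the clients hold the same functions and only the set of bad clients differs. They hold for any number of queries. Such an argument cannot give a loss above $O(\beta\Delta)$ in our setting, because exhaustive search achieves that.

\section{Preliminaries}\label{sec:background}

\subsection{FSM with Byzantine Clients}
The ground set $E$ has $d\ge r$ elements, and a set is \emph{feasible} if it has at most $r$ elements. For a set function $g$, write $g(e\mid S)\triangleq g(S\cup\{e\})-g(S)$. The function is \emph{monotone} if these marginal gains are nonnegative. It is \emph{submodular} if $g(e\mid S)\ge g(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. The two properties imply
\begin{equation}\label{eq:submod}
\sum_{e\in T}g(e\mid S)\ \ge\ g(S\cup T)-g(S)\ \ge\ g(T)-g(S)\qquad\text{for all } S,T\subseteq E .
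\end{equation}

The $N$ clients $\mathcal{C}$ are split into good clients $\Cg$ and bad clients $\Cb$, with $|\Cb|\le\beta N$ and $0<\beta<1/2$. Each good client $i$ has a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. Let
\[
f\triangleq\frac{1}{|\Cg|}\sum_{i\in\Cg}f_i,\qquad \OPT\triangleq\max_{|S|\le r}f(S).
\]

\begin{definition}[Heterogeneity]\label{def:het}
An instance is \emph{$(\Delta,\zeta)$-heterogeneous} if every good client $i$ satisfies
\[
|f_i(S)-f(S)|\le\Delta\quad(|S|\le r),\qquad |f_i(e\mid S)-f(e\mid S)|\le\zeta\quad(|S|<r,\ e\in E).
\]
It is \emph{globally} $(\Delta,\zeta)$-heterogeneous if both inequalities hold for sets of all sizes.
\end{definition}

We allow $\zeta=\infty$. On feasible sets, the second inequality implies the first with $\Delta=r\zeta$, so we always assume $\Delta\le r\zeta$. The assumption in \cite{defsm} is that the gradients of the multilinear extensions of $f_i$ and $f$ are within $\zeta$ in the $\ell_\infty$ norm at all feasible fractional points. At integral points, it gives our second inequality. Conversely, it follows from the global version, because each gradient coordinate is an average of marginal gains. Our protocol needs only the weaker version, and our hard instances satisfy the global one. Both results therefore apply under the assumption of \cite{defsm}.

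\subsection{Protocols and Threat Model}
A \emph{value query} asks one client for its value on one set. Good clients answer correctly. Bad clients may collude and choose their answers adaptively. A \emph{protocol} is a possibly randomized algorithm that makes value queries and outputs a feasible set $\hat S$. Its \emph{loss} is $(1-1/\ee)\OPT-\mathbb{E}f(\hat S)$.

We count every evaluation of a client's function, including those the client makes locally. A single algorithm can then simulate all clients, agents, and contracts of a distributed system. The model thus includes $\mathsf{DeFSM}$ with sampled gradients, under any aggregation rule. It does not include access to explicit descriptions of the functions or to exact multilinear gradients.

\section{{AuditGreedy}: Greedy Selection with Mutual Audits}\label{sec:solution}
The protocol runs greedy on the plain mean of the clients that have not been caught lying. Suppose a client understates the gains of the optimal elements. A good client can then look a few steps ahead and find a set that is valuable, although the suspect's reported gains on it are small. The suspect's value for the whole set must be close to everyone else's. It therefore exceeds the sum of the suspect's own marginal gains, contradicting \eqref{eq:submod}.

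\subsection{Clipped Values}
The first time the coordinator needs a nonempty feasible set $S$, it queries all clients, treating a missing answer as zero. It computes a median $\mu$ of the answers and moves each answer to the nearest point of $[\mu-2\Delta,\mu+2\Delta]$. The result for client $i$ is stored as $v_i(S)$ and never changed. We set $v_i(\emptyset)=0$. For $A\subseteq\mathcal{C}$, let $v_A$ be the mean of $v_i$ over $i\in A$.

\begin{lemma}[Clipping]\label{lem:clip}
For every stored set $S$:
(i) $v_j(S)=f_j(S)$ for every good $j$;
(ii) $|v_i(S)-f_j(S)|\le4\Delta$ for every client $i$ and good $j$; and
(iii) $|v_A(S)-f(S)|\le3\beta\Delta$ whenever $\Cg\subseteq A$.
\end{lemma}
\begin{proof}
The good clients are a strict majority, so $\mu$ lies between two good answers. Hence $\mu$ is within $\Delta$ of $f(S)$ and within $2\Delta$ of every good answer. This gives (i), (ii), and $|v_i(S)-f(S)|\le3\Delta$ for all $i$. For (iii), the good values average to $f(S)$, and at most a fraction $\beta$ of $A$ is bad.
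\end{proof}

\textbf{Remark (unlimited queries). } By (iii), maximizing $v_{\mathcal{C}}$ over all feasible sets obtains $\OPT-6\beta\Delta$.

\subsection{The Audit}
Let $S$ be the current set. The \emph{claim} of client $i$ for element $e$ is $c_i(e)\triangleq v_i(e\mid S)$. Put $q\triangleq1-1/r$, with $0^0=1$. An \emph{audit of $i$ by $j$ of length $\ell$}, where $1\le\ell\le r-|S|$, has two steps.
\begin{enumerate}
\item \emph{Search:} let $T_0=\emptyset$. For $s=1,\dots,\ell$, choose $e_s\in E$ to maximize
\[
q^{\ell-s}\,v_j(e\mid S\cup T_{s-1})-c_i(e),
\]
and set $T_s=T_{s-1}\cup\{e_s\}$. Elements may repeat.
\item \emph{Test:} client $i$ \emph{fails} if $v_i(S\cup T_\ell)-v_i(S)>\sum_{s=1}^{\ell}c_i(e_s)$.
\end{enumerate}
By \eqref{eq:submod}, a good client never fails, whoever audits it. The next lemma shows what passing certifies. Fix an optimal set $O$ with exactly $r$ elements, and write $c_i(O)\triangleq\sum_{e\in O}c_i(e)$.

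\begin{lemma}[Audited claims]\label{lem:audit}
If client $i$ passes an audit of length $\ell$ by a good client, then
\[
c_i(O)\ \ge\ \OPT-f(S)-2\Delta-\frac{\ell-1}{2r}\,\OPT-\frac{8r\Delta}{\ell}.
\]
\end{lemma}
\begin{proof}
Let $j$ be the auditor and $G(T)=f_j(S\cup T)-f_j(S)$, a nonnegative monotone submodular function. Define $P_s=q^{\ell-s}G(T_s)-\sum_{a\le s}c_i(e_a)$. Then $P_0=0$ and
\[
P_s-P_{s-1}=\big[q^{\ell-s}G(e_s\mid T_{s-1})-c_i(e_s)\big]+\tfrac1r\,q^{\ell-s}G(T_{s-1}).
\]
The element $e_s$ maximizes the bracket, so the bracket is at least its average over $O$. By \eqref{eq:submod}, this average is at least $\frac1r\big[q^{\ell-s}(G(O)-G(T_{s-1}))-c_i(O)\big]$. Summing over $s$ gives
\[
P_\ell\ \ge\ (1-q^\ell)\,G(O)-\tfrac{\ell}{r}\,c_i(O).
\]
Since $i$ passes, Lemma~\ref{lem:clip}(ii) gives $\sum_sc_i(e_s)\ge G(T_\ell)-8\Delta$, that is, $P_\ell\le8\Delta$. Using $1-q^\ell\ge\frac{\ell}{r}\big(1-\frac{\ell-1}{2r}\big)$, we obtain
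\[
c_i(O)\ \ge\ \Big(1-\frac{\ell-1}{2r}\Big)G(O)-\frac{8r\Delta}{\ell}.
\]
Finally, $G(O)\ge f_j(O)-f_j(S)\ge\OPT-f(S)-2\Delta$. Substitute this lower bound, and note that it is at most $\OPT$.
\end{proof}

\subsection{Protocol}
The coordinator keeps a set $A$ of active clients, initially $\mathcal{C}$. A \emph{pass} starts from $S_0=\emptyset$ and performs Steps~1--3 for $t=1,\dots,r$, with current set $S=S_{t-1}$.
\begin{enumerate}
\item \underline{Screening.} An active client $i$ fails if, for some $e$, its claim $c_i(e)$ is negative or is more than $2\zeta$ below the median of all $N$ claims for $e$.
\item \underline{Audits.} Each active client is audited by each active client, at every length $\ell\le r-t+1$.
\item \underline{Greedy step.} If any client has failed, it is removed from $A$ and a new pass begins. Otherwise, $S_t=S_{t-1}\cup\{e\}$, where $e\in E$ maximizes $v_A(e\mid S_{t-1})$.
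\item \underline{Selection.} Once a pass is complete, the coordinator also runs $r$ ordinary greedy steps on each $v_j$. Among the $N$ resulting sets and $S_r$, it outputs a set $\hat S$ that maximizes $v_A$.
\end{enumerate}

\textbf{Complexity. } There are at most $N$ passes. Each has at most $r^2N^2$ audits, and an audit inspects $O(rd)$ sets, all feasible. A set costs $N$ queries, so the total is $O(N^4r^3d)$. The number of arithmetic operations is also polynomial.

\section{Analysis}\label{sec:analysis}
A long audit suffers from diminishing returns, while a short one magnifies the disagreement between clients. Balancing the two errors in Lemma~\ref{lem:audit} produces the square root.

\begin{theorem}[Upper bound]\label{thm:upper}
On every $(\Delta,\zeta)$-heterogeneous instance with $\Delta\le r\zeta$ and $\beta<1/2$, and for every behavior of the bad clients, $\AG$ with parameters $\Delta,\zeta$ outputs a feasible set with
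\[
f(\hat S)\ \ge\ (1-1/\ee)\,\OPT-\min\Big\{5\Delta,\ \ 8\beta\big(\Delta+\sqrt{\Delta\cdot\OPT}\big),\ \ 9\beta r\zeta\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume $\OPT>0$.

\emph{Good clients stay active.} The median claim for $e$ lies between two good claims. It is therefore within $\zeta$ of $f(e\mid S)$ and within $2\zeta$ of every good claim. Good clients thus pass the screening as well as the audits, and $\Cg\subseteq A$ throughout. From now on, consider the completed pass.

\emph{Shortfall of the claims.} Let $\Gamma_t=\OPT-f(S_{t-1})$. Let $\lambda_t\ge0$ be the least number such that $c_i(O)\ge\Gamma_t-\lambda_t$ for all $i\in A$ in step $t$, and let $\bar\lambda=\frac1r\sum_t\lambda_t$. Screening ensures $c_i(e)\ge\max\{0,f(e\mid S_{t-1})-3\zeta\}$. With \eqref{eq:submod}, this gives $\lambda_t\le\min\{\OPT,3r\zeta\}$.

Now put $h=4\sqrt{\Delta/\OPT}$ and $\ell=\max\{1,\lceil hr\rceil\}$. Audits of length $\ell$ take place in all but at most $\ell-1\le hr$ steps. When they do, Lemma~\ref{lem:audit} gives $\lambda_t\le2\Delta+4\sqrt{\Delta\cdot\OPT}$. The other steps add at most $h\,\OPT$ to $\bar\lambda$. Hence
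\begin{equation}\label{eq:lambda}
\bar\lambda\ \le\ \min\big\{2\Delta+8\sqrt{\Delta\cdot\OPT},\ \ 3r\zeta\big\}.
\end{equation}

\emph{Recursion.} By \eqref{eq:submod}, the mean of $c_i(O)$ over the good clients is at least $\Gamma_t$. Its mean over $A$ is therefore at least $\Gamma_t-\beta\lambda_t$, and the greedy step raises $v_A$ by at least $(\Gamma_t-\beta\lambda_t)/r$. Let $\gamma_t=\OPT-v_A(S_t)$. Lemma~\ref{lem:clip}(iii) gives $\Gamma_t\ge\gamma_{t-1}-3\beta\Delta$, so
\[
\gamma_t\ \le\ q\,\gamma_{t-1}+\beta(3\Delta+\lambda_t)/r .
\]
Since $\gamma_0=\OPT$, we get $\gamma_r\le\OPT/\ee+3\beta\Delta+\beta\bar\lambda$.

\emph{Selection.} The output satisfies
\[
f(\hat S)\ \ge\ v_A(\hat S)-3\beta\Delta\ \ge\ v_A(S_r)-3\beta\Delta\ \ge\ (1-1/\ee)\OPT-6\beta\Delta-\beta\bar\lambda .
\]
With \eqref{eq:lambda} and $\Delta\le r\zeta$, this proves the second and third bounds. For the first, let $S'$ be the greedy set of a good client $j$. By \cite{nwf}, $f_j(S')\ge(1-1/\ee)f_j(O)$, so $f(S')\ge(1-1/\ee)\OPT-2\Delta$. Lemma~\ref{lem:clip}(iii) then gives $f(\hat S)\ge f(S')-6\beta\Delta\ge f(S')-3\Delta$.
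\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
We now show that all three terms of Theorem~\ref{thm:upper} are needed. The problem is invariant under scaling, so we normalize $\OPT$ to be about $1$. The parameter $Z$ stands for $r\zeta$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix an integer $K\ge1$ and parameters $0<\beta<1/2$, $0<\Delta\le1$, and $\Delta\le Z\le\infty$. There are a budget $r$ and an infinite sequence of sizes $(d,N)$ such that, for every constant $Q$ and all large enough sizes in the sequence, every randomized protocol with at most $Q\,(dN)^K$ value queries satisfies
\[
\mathbb{E}f(\hat S)\ \le\ (1-1/\ee)\,\OPT-c_0\min\Big\{\Delta,\ \frac{\beta\sqrt\Delta}{K},\ \frac{\beta Z}{K}\Big\}
\]
on some globally $(\Delta,Z/r)$-heterogeneous instance with $1/2\le\OPT\le1$ and at most $\beta N$ bad clients. The protocol may know all parameters and query sets of any size. Each bad client answers according to a fixed monotone submodular function.
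\end{theorem}

\textbf{Idea. } The elements form classes. Each class is worth a fraction $\theta$ less to its own small group of clients. A client's total discount levels off at about $\theta\omega$, for a width $\omega$. Thus slopes differ by $\theta$ while values differ by only $\Delta\approx\theta\omega$. Leveling off works against submodularity, but diminishing returns absorb the effect when $\theta\ll\omega$. This permits $\theta\approx\sqrt\Delta$.

A protocol could avoid most of the discount by using only a few classes, so a common penalty cancels that advantage. The bad clients are the groups of $k$ secret classes, and these classes cost the good clients no discount. Their penalty is mostly refunded, but only when many of them are used together. The protocol therefore cannot test the secret classes one at a time.

\subsection{Classes, Clients, and Scores}
\textbf{Parameters. } Let $\varepsilon>0$ be a sufficiently small absolute constant. Set
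\[
\nu=3K,\qquad k=16\nu,\qquad z=\min\{Z,\sqrt\Delta\},\qquad \omega=\Delta/z,\qquad\theta=\varepsilon z .
\]
Let $p$ be the largest power of $1/2$ with $p\le\min\{\omega,\beta/k\}$, and let $\kappa=p\theta/8$. Since $\Delta\le z\le\sqrt\Delta$,
\begin{equation}\label{eq:params}
p\le\omega\le1,\qquad \frac{\kappa}{\omega^2}\le\frac\theta\omega\le\varepsilon,\qquad\theta\omega=\varepsilon\Delta,\qquad\kappa\ge\frac{\varepsilon}{16}\min\Big\{\Delta,\frac{\beta z}{48K}\Big\}.
\end{equation}
We will prove a loss of $\kappa/10$. In this section, $O(\cdot)$ hides absolute constants that do not depend on $\varepsilon$. A bound on derivatives applies to each partial derivative separately.

\textbf{Clients. } The clients are the $N$ points of an affine space of dimension at least two over the field with $1/p$ elements. The dimension grows while all other parameters stay fixed. Let $\HH$ be the set of affine hyperplanes, and $n=|\HH|=(N-1)/(1-p)\ge N$. Each hyperplane has $pN$ points, two distinct hyperplanes share at most $p^2N$ points, and each point lies in $pn$ hyperplanes.

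Choose a uniformly random set $\BB\subseteq\HH$ of $k$ \emph{secret} hyperplanes. A client is bad if it lies in one of them. At most $kpN\le\beta N$ clients are bad.

\textbf{Scores. } Each hyperplane $H$ will index a class of elements. A vector $x\in[0,\infty)^{\HH}$ records the amount chosen from each class. Write $|x|=\sum_Hx_H$ and $m_i(x)=\sum_{H\ni i}x_H$. Fix a smooth nondecreasing function $\chi:\mathbb{R}\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
\[
\psi(t)=\chi(t/\omega),\qquad\pi(t)=\int_0^t\psi(\tau)\,d\tau,\qquad\varphi(t)=t-\pi(t),\qquad\Phi(t)=\int_0^t\chi(\tau/\nu)\,d\tau .
\]
For $t\ge0$, we have $\min\{t,\omega\}\le\varphi(t)\le\min\{t,2\omega\}$ and $\Phi(t)\ge t-2\nu$. Also, $\Phi(t)=0$ for $t\le\nu$. The \emph{public score} of client $i$ subtracts its discount and the common penalty:
\[
L_i^0(x)\triangleq|x|-\theta\,\varphi(m_i(x))-\kappa\sum_{H\in\HH}\pi(x_H).
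\]
It does not depend on $\BB$. The \emph{true score} adds the refund:
\[
L_i(x)\triangleq L^0_i(x)+\kappa R(x),\qquad R(x)\triangleq\int_0^\infty\Phi\Big(\sum_{b\in\BB}\psi(x_b-\tau)\Big)\,d\tau .
\]
Both scores vanish at $0$. A good client lies in no secret hyperplane, so
\begin{equation}\label{eq:J}
\partial_bL_i=1+\kappa J_b\quad(i\in\Cg,\ b\in\BB),\qquad\text{where } J_b(x)\triangleq\partial_bR(x)-\psi(x_b).
\end{equation}
Let $\bar J=\frac1k\sum_{b\in\BB}J_b$. The next lemma shows that the refund is hard to see, yet keeps the average slope on the secret classes at least $1-\kappa/8$ everywhere.

\begin{lemma}[Scores]\label{lem:score}
(i) $R(x)=0$ if $x_b>\omega$ for at most $\nu$ secret hyperplanes $b$.
(ii) $\bar J\ge-1/8$.
(iii) For $0\le l\le4$, the derivatives of $J_b$ of order $l$ are $O(\omega^{-l})$.
(iv) The first derivatives of $L_i^0$ and $L_i$ are $1+O(\theta)$, and their second derivatives are $O(\varepsilon)$.
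\end{lemma}
\begin{proof}
(i) The argument of $\Phi$ is at most $\nu$ for every $\tau\ge0$.

(ii) The integrand of $R$ is smooth and vanishes for $\tau\ge\max_bx_b$, so we may differentiate under the integral. Applying $\sum_b\partial_b$ to the integrand is the same as applying $-\partial_\tau$. Hence
\[
\sum_{b}\partial_bR(x)=\Phi\Big(\sum_b\psi(x_b)\Big)\ \ge\ \sum_b\psi(x_b)-2\nu,
\]
and $\bar J\ge-2\nu/k=-1/8$.

(iii) Let $1\le l\le5$. A derivative of order $l$ of the integrand is a sum of $O(1)$ terms. Each term is a derivative of $\Phi$ of positive order, which is $O(1)$, times derivatives of $\psi$ whose positive orders sum to $l$. The term is thus $O(\omega^{-l})$, and it vanishes unless $\tau$ lies in an interval of length $\omega$. So the derivatives of $R$ of order $l$ are $O(\omega^{1-l})$. The same bound holds for $\pi$ and $\varphi$, and (iii) follows.

(iv) By these bounds, the terms of each score other than $|x|$ have first derivatives $O(\theta+\kappa)$ and second derivatives $O((\theta+\kappa)/\omega)$. Now use \eqref{eq:params}.
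\end{proof}

By (iv), each score is at least $|x|/2$. Moreover, $\ee^{-L_i^0}$ and $\ee^{-L_i}$ have negative first derivatives and positive second derivatives. We next show that a vector chosen without knowledge of $\BB$ must pay either the discount or the penalty.

\begin{lemma}[Blind choices]\label{lem:blind}
For every fixed $x$ with $|x|\le1$,
\[
\mathbb{E}_{\BB}\Big[\frac1{|\Cg|}\sum_{i\in\Cg}\big(1-\ee^{-L_i^0(x)}\big)\Big]\ \le\ 1-\frac{1+\kappa}{\ee}.
\]
\end{lemma}
\begin{proof}
Let $\bar x_H=\min\{x_H,\omega\}$ and $Y_i=m_i(\bar x)$. The intersection sizes of the hyperplanes and $p\le\omega$ give
\[
\frac1N\sum_iY_i=p|\bar x|,\qquad\frac1N\sum_iY_i^2\ \le\ p\omega|\bar x|+p^2|\bar x|^2\ \le\ 2p\omega|\bar x| .
\]
Since $\varphi(m_i(x))\ge\min\{Y_i,\omega\}\ge Y_i-Y_i^2/(4\omega)$ and $\varphi(x_H)\le2\bar x_H$,
\[
\frac1N\sum_i\varphi(m_i(x))\ \ge\ \frac p2|\bar x|\ \ge\ \frac p4\sum_H\varphi(x_H).
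\]
Each client is good with probability at least $1-kp\ge1/2$, and $|\Cg|\le N$. The mean of $\theta\varphi(m_i(x))$ over the good clients therefore has expectation at least $\frac{p\theta}{8}\sum_H\varphi(x_H)=\kappa\sum_H\varphi(x_H)$. Because $\varphi(t)+\pi(t)=t$, the mean of $L_i^0(x)$ over the good clients has expectation at most $(1-\kappa)|x|\le1-\kappa$. Jensen's inequality bounds the left side of the lemma by $1-\ee^{-1+\kappa}\le1-(1+\kappa)/\ee$.
\end{proof}

\subsection{Planting an Optimal Set}
We now hide, inside the secret classes, a set worth almost $1$ to every good client. Split $x=y+u$, where $y\in[0,\infty)^\HH$ measures ordinary elements and $u\in[0,1/k]^\BB$ measures planted ones. We extend $u$ by zeros outside $\BB$ and write $s=|u|\in[0,1]$. The symbols $\partial_y$ and $\partial_u$ denote derivatives in any one coordinate of $y$ or $u$. A second derivative may involve two different coordinates.

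\begin{lemma}[Planting]\label{lem:plant}
There are $\delta>0$, independent of $n$, and a smooth function $\tilde M(y,u)>0$ such that, for every good client $i$, the function $W_i(y,u)\triangleq\ee^{-L_i(y)}\tilde M(y,u)$ satisfies:
\begin{enumerate}
\item[(i)] $W_i(y,u)=\ee^{-L_i(y+u)}$ whenever $s\le\delta$;
\item[(ii)] all first derivatives of $W_i$ are negative, and all second derivatives are nonnegative;
\item[(iii)] $W_i(0,u^*)\le\kappa/4$, where $u^*_b=1/k$ for all $b\in\BB$;
\item[(iv)] the first derivatives of $W_i$ are $O(\min\{1,W_i/\kappa\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A nearly linear extension.} Property (i) asks that, for small $s$, the function $\tilde M$ equal
\[
\hat M(y,u)\triangleq\ee^{L_i(y)-L_i(y+u)}=\exp\Big(-s-\kappa\int_0^1\sum_bu_bJ_b(y+\tau u)\,d\tau\Big).
\]
The equality follows from \eqref{eq:J}, and it shows that $\hat M$ does not depend on $i$. Take the tangent plane of $\hat M$ at $u=0$ and add a quadratic term:
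\begin{align}
M(y,u)&\triangleq1-\sum_bu_b\big(1+\kappa J_b(y)\big)+\kappa\Big(\bar J(y)+\frac18\Big)s^2\label{eq:M1}\\
&=(1-s)+\frac{\kappa s^2}{8}+\kappa\Big[\sum_b\Big(\frac1k-u_b\Big)J_b(y)-(1-s^2)\bar J(y)\Big].\label{eq:M2}
\end{align}
The bracket is a linear combination of the $J_b$. Its coefficients have absolute sum at most $(1-s)+(1-s^2)\le3(1-s)$. By Lemma~\ref{lem:score}(iii) and $\kappa/\omega^2\le\varepsilon$, the last term of \eqref{eq:M2} and its $y$-derivatives of order at most two are $O(\varepsilon)(1-s)$. Hence
\[
2\ \ge\ M\ \ge\ \frac{1-s}{2}+\frac{\kappa s^2}{8}\ \ge\ \frac{\kappa}{32}.
\]
In particular, $1-s\le2M$. Using \eqref{eq:M2} for the first two estimates below and \eqref{eq:M1} for the other two, we get
\begin{equation}\label{eq:Mest}
\partial_yM=O(\varepsilon)M,\qquad\partial^2_{yy}M=O(\varepsilon)M,\qquad\partial_uM=-1+O(\varepsilon),\qquad\partial^2_{yu}M=O(\varepsilon).
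\end{equation}
Also, $\partial^2_{uu}M=2\kappa(\bar J+1/8)\ge0$ by Lemma~\ref{lem:score}(ii).

\emph{Gluing.} Let $D=\hat M-M$, and let $O_*(\cdot)$ hide constants that depend only on $k$ and $\omega$. By Lemma~\ref{lem:score}(iii), the derivatives of $D$ of order at most four are $O_*(1)$, uniformly in $y$. Both $D$ and $\partial_uD$ vanish at $u=0$ for every $y$. Taylor's theorem in $u$ gives
\[
D,\ \partial_yD,\ \partial^2_{yy}D=O_*(s^2),\qquad\partial_uD,\ \partial^2_{yu}D=O_*(s),\qquad\partial^2_{uu}D=O_*(1).
\]
For $0<\delta<1/8$, let $\rho(s)=1-\chi(s/(2\delta))$. This cutoff is $1$ for $s\le2\delta$ and $0$ for $s\ge4\delta$, with $\rho'=O(1/\delta)$ and $\rho''=O(1/\delta^2)$. So $|\partial^2_{uu}(\rho D)|\le A_*$ for some $A_*=O_*(1)$ that does not depend on $\delta$. The function $\rho D$ and all its other derivatives of order at most two are $O_*(\delta)$.

To offset $\partial^2_{uu}(\rho D)$, define $\xi$ on $[0,1]$ by
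\[
\xi(0)=\xi'(0)=0,\qquad\xi''(s)=\chi(s/\delta)\big(1-\chi(s/(4\delta))\big).
\]
Then $\xi$ is convex, $\xi=0$ on $[0,\delta]$, and $\xi''=1$ on $[2\delta,4\delta]$. Both $\xi$ and $\xi'$ take values in $[0,8\delta]$. Set
\[
\tilde M\triangleq M+\rho(s)D+A_*\xi(s).
\]
The difference $\tilde M-M$ and its derivatives of order at most two, other than $\partial^2_{uu}$, are $O_*(\delta)$. Choose $\delta$ so small that they are at most $\varepsilon\kappa$ in absolute value. Since $M\ge\kappa/32$, we have $\tilde M=(1+O(\varepsilon))M$, and \eqref{eq:Mest} also holds with $\tilde M$ in place of $M$.

We claim that $\partial^2_{uu}\tilde M\ge0$. For $s\le2\delta$, we have $\tilde M=\hat M+A_*\xi$, and $\partial^2_{uu}\hat M>0$ by Lemma~\ref{lem:score}(iv). For $2\delta\le s\le4\delta$, we have $\partial^2_{uu}\tilde M\ge\partial^2_{uu}M-A_*+A_*\ge0$. For $s\ge4\delta$, we have $\tilde M=M+A_*\xi$, and both terms have nonnegative $\partial^2_{uu}$.

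\emph{The four properties.} For $s\le\delta$, we have $\tilde M=\hat M$, which is (i). The product rule, \eqref{eq:Mest}, and Lemma~\ref{lem:score}(iv) give
\begin{align*}
\ee^{L_i(y)}\partial_yW_i&=-(1+O(\varepsilon))\tilde M,&\ee^{L_i(y)}\partial_uW_i&=-1+O(\varepsilon),\\
\ee^{L_i(y)}\partial^2_{yy}W_i&=(1+O(\varepsilon))\tilde M,&\ee^{L_i(y)}\partial^2_{yu}W_i&=1+O(\varepsilon).
\end{align*}
With $\partial^2_{uu}\tilde M\ge0$, this proves (ii). By \eqref{eq:M2}, $M(0,u^*)=\kappa/8$, which gives (iii). Finally, the first derivatives are $O(\ee^{-L_i(y)})$. We have both $\ee^{-L_i(y)}\le1$ and $\ee^{-L_i(y)}=W_i/\tilde M\le64W_i/\kappa$, which gives (iv).
\end{proof}

\subsection{The Hard Instance}
Let $r$ be a multiple of $k$ with $\delta r\ge\nu$, chosen independently of $n$, and assume $n\ge r$. The ground set has a class $E_H$ of $n$ elements for each $H\in\HH$, so $d=n^2$. The planted set $O^*$ consists of $r/k$ uniformly random elements from each secret class, chosen independently across these classes. For $S\subseteq E$, put
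\[
x_H=|S\cap E_H|/r,\qquad u_b=|S\cap O^*\cap E_b|/r,\qquad y=x-u,
\]
and define
\[
f_i(S)\triangleq1-\max\{\kappa\theta,\ W_i(y,u)\}\quad(i\in\Cg),\qquad g_i(S)\triangleq1-\max\{\kappa\theta,\ \ee^{-L_i^0(x)}\}\quad(i\in\mathcal{C}).
\]
Good clients hold $f_i$, and bad clients answer according to $g_i$. The functions $g_i$ depend on neither $\BB$ nor $O^*$. The cap at $1-\kappa\theta$ makes very large queries uninformative.

\begin{lemma}[Validity]\label{lem:valid}
All $f_i$ and $g_i$ are monotone submodular and vanish on $\emptyset$. The instance is globally $(\Delta,Z/r)$-heterogeneous, and $1-\kappa/4\le\OPT\le1$.
\end{lemma}
\begin{proof}
\emph{Submodularity and optimum.} Adding an element raises one coordinate of $(y,u)$ by $1/r$. The first and second differences of the set function $1-W_i$ are thus integrals of its first and second derivatives. By Lemma~\ref{lem:plant}(ii), it is monotone submodular. The same holds for $1-\ee^{-L_i^0}$. Taking the minimum with a constant preserves both properties. At $S=\emptyset$, we have $W_i=\ee^{-L^0_i}=1$. Lemma~\ref{lem:plant}(iii) and $\theta\le1/4$ give $f(O^*)\ge1-\kappa/4$, and clearly $f\le1$.

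\emph{Values.} It suffices to compare two good clients $i$ and $j$, since $f$ is an average of good functions. We have $W_i=\ee^{\Lambda}W_j$, where $\Lambda=\theta\varphi(m_i(y))-\theta\varphi(m_j(y))$. Here $|\Lambda|\le2\theta\omega$ and $|\partial\Lambda|\le\theta$. Both $W_i$ and $W_j$ lie in $(0,1]$, so
\[
|f_i(S)-f_j(S)|\ \le\ |W_i-W_j|\ \le\ |\Lambda|\ \le\ 2\varepsilon\Delta\ \le\ \Delta .
\]

\emph{Marginal gains.} From $\partial W_i=\ee^\Lambda\partial W_j+W_i\,\partial\Lambda$ and Lemma~\ref{lem:plant}(iv), we get $\partial W_i-\partial W_j=O(\theta)$. Along a coordinate segment, compare the derivatives of $\max\{\kappa\theta,W_i\}$ and $\max\{\kappa\theta,W_j\}$, which exist outside at most two points. If both $W_i$ and $W_j$ exceed $\kappa\theta$, the derivatives differ by $O(\theta)$. If neither does, both are zero. If $W_j<\kappa\theta<W_i$, then $\partial W_j=O(\theta)$ by Lemma~\ref{lem:plant}(iv), and so $\partial W_i=O(\theta)$ as well. The remaining case is symmetric. Integrating over a segment of length $1/r$ gives
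\[
|f_i(e\mid S)-f_j(e\mid S)|=O(\theta)/r=O(\varepsilon)z/r\ \le\ Z/r .\qedhere
\]
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
There is a constant $Q'$, independent of $n$, such that every fixed $S\subseteq E$ satisfies
\[
\Pr_{\BB,O^*}\big[f_i(S)\ne g_i(S)\text{ for some good }i\big]\ \le\ Q'\,n^{-\nu-1}.
\]
\end{lemma}
\begin{proof}
Let $T=1+2\ln(1/(\kappa\theta))$. If $|x|\ge T$, then $|y|\ge T-1$, and
\[
W_i(y,u)\ \le\ W_i(y,0)=\ee^{-L_i(y)}\ \le\ \ee^{-|y|/2}\ \le\ \kappa\theta .
\]
Likewise, $\ee^{-L_i^0(x)}\le\kappa\theta$. Both functions then equal $1-\kappa\theta$.

Now let $|x|<T$. At most $T/\omega$ hyperplanes have $x_H>\omega$. By a union bound over their $(\nu+1)$-subsets, more than $\nu$ of them are secret with probability at most $(Tk/(\omega n))^{\nu+1}$. Also, $|S|<Tr$, and any $\nu+1$ given elements all lie in $O^*$ with probability at most $(r/n)^{\nu+1}$. So $|S\cap O^*|>\nu$ with probability at most $(Tr^2/n)^{\nu+1}$.

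If neither event occurs, then $R(x)=0$ by Lemma~\ref{lem:score}(i), and $s\le\nu/r\le\delta$. Lemma~\ref{lem:plant}(i) gives $W_i(y,u)=\ee^{-L_i(x)}=\ee^{-L_i^0(x)}$ for every good $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a reference run in which every client answers according to $g_i$. Its queries and its output $\hat S_0$ are independent of $(\BB,O^*)$. It makes at most $Q(dN)^K\le Qn^{3K}=Qn^\nu$ queries. By Lemma~\ref{lem:hide}, with probability $1-o(1)$ as $n\to\infty$, every good $f_i$ agrees with $g_i$ on all queried sets and on $\hat S_0$. In that event, the real run with the same random bits is identical to the reference run.

We have $0\le g_i\le1-\ee^{-L_i^0}$ and $f\le1$. Applying Lemma~\ref{lem:blind} to the class vector of $\hat S_0$, for each choice of the random bits, gives
\[
\mathbb{E}f(\hat S)\ \le\ 1-\frac1\ee-\frac\kappa\ee+o(1).
\]
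The expectation includes $(\BB,O^*)$, so the same inequality holds for some fixed choice of them. By Lemma~\ref{lem:valid}, that instance meets the conditions of the theorem and has $(1-1/\ee)\OPT\ge1-1/\ee-\kappa/4$. Since $1/\ee-1/4>1/10$, the loss is at least $\kappa/10$ for large $n$. By \eqref{eq:params}, we may take $c_0=\varepsilon/7680$.
\end{proof}

\subsection{The Optimal Loss}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the loss for each polynomial query bound of degree at least four.

\begin{corollary}[Square-root law]\label{cor:law}
Fix an integer $K\ge4$ and parameters $0<\beta<1/2$, $0<\Delta\le1$, and $\Delta\le Z\le\infty$. Consider the $(\Delta,Z/r)$-heterogeneous instances with $1/2\le\OPT\le1$ and at most $\beta N$ bad clients, for all $r$, $d$, and $N$. Among protocols that make at most $Q(r)\,(dN)^K$ queries for some function $Q$, the optimal worst-case loss $\mathcal{L}$ satisfies
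\[
\frac{c_0}{K}\min\{\Delta,\ \beta\sqrt\Delta,\ \beta Z\}\ \le\ \mathcal{L}\ \le\ 16\min\{\Delta,\ \beta\sqrt\Delta,\ \beta Z\}.
\]
\end{corollary}
\begin{proof}
The budget $r$ in Theorem~\ref{thm:lower} is fixed, so $Q(r)$ is a constant and the lower bound applies. $\AG$ makes $O(r^3)(dN)^4$ queries. Theorem~\ref{thm:upper} and $\Delta+\sqrt{\Delta\cdot\OPT}\le2\sqrt\Delta$ give the upper bound.
\end{proof}

\textbf{Remark (the cost of a linear loss). } Let $Z=\infty$, let $a\ge1$, and fix $\beta<c_0/a$. By Theorem~\ref{thm:lower}, a protocol that guarantees a loss of at most $a\beta\Delta$ needs degree $K\ge c_0/(a\sqrt\Delta)$. No single degree works for all $\Delta$, even with an arbitrary prefactor depending on $r$, $\beta$, and $\Delta$.

\textbf{Remark (when joint optimization helps). } Again let $Z=\infty$. The two remaining terms cross at $\Delta=\beta^2\,\OPT$. Below this point, it is optimal up to a factor $O(K)$ to let each client run greedy alone and to select one of the results by its clipped mean. Building the set jointly can improve the order of the worst-case loss only above this point.

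\section{Conclusions}\label{sec:conclusion}
For monotone FSM with a cardinality constraint and a good majority, we determined how far the guarantee of $\mathsf{DeFSM}$ can be improved with polynomially many value queries. The ratio can be restored to $1-1/\ee$. For $\Delta\le\OPT$, the additive term can be lowered to the order of $\min\{\Delta,\beta\sqrt{\Delta\cdot\OPT},\beta r\zeta\}$, and no further at any fixed polynomial degree. The square root arises only when Byzantine clients and limited queries are both present.

Three questions remain. Our bounds differ by a factor $O(K)$, so the exact trade-off between the loss and the degree is open. Our protocol handles only cardinality constraints, and we do not know whether its guarantee extends to general matroids. We also do not know whether the optimal loss can be reached with communication as low as that of $\mathsf{DeFSM}$.

\end{document}
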